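# Superpolynomial Lemke Paths in Random Sparse Nonsymmetric Analog Networks

Claude

*Autonomous unpublished manuscript*

**How strongly must a random analog network be clamped before Lemke's algorithm finds its equilibrium quickly? We study the algorithm as formulated by Miller and Zucker (1992), with an artificial column of −1s. The network has $n$ piecewise-linear amplifiers on a graph whose degrees are at least 2 and comparable to $D$. Each edge carries two independent Gaussian weights of fixed variance, and the biases are independent Gaussians of standard deviation $\beta$. When $\lambda=\sqrt{nD}/\max(\beta,D)$ is large, we show that the algorithm takes $e^{\Omega(\lambda)}$ pivots with high probability. This is superpolynomial whenever $\beta\le D$ and $D=o(n/\log^2 n)$. For bounded degree and $\beta$ above a constant we prove an upper bound with an exponent of the same order. For bounded degree, therefore, the expected number of pivots is polynomial exactly when $\beta=\Omega(\sqrt n/\log n)$, although a large constant $\beta$ already makes the problem easy.**

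## 1 Introduction

Are the bad cases of a pivoting method exceptional, or are they typical? Miller and Zucker (1992) showed that a Hopfield network with piecewise-linear amplifiers is a polymatrix game, so that the algorithm of Lemke (1965) finds an equilibrium whatever the connections. They proposed it for *clamping* models, whose input is a large bias. Their evidence for its speed was practical experience and an average-case theorem of Todd (1986), although they noted that networks are only a special subfamily of Todd's problems. Separately, they asked how large a bias must be to act as a clamp.

We join these two matters by drawing the network itself at random and asking how much bias the *algorithm* needs. On sparse networks with reciprocal connections and Gaussian weights, it needs a great deal. On a square lattice, for example, it takes $e^{\Omega(\sqrt n)}$ pivots with high probability, for every fixed weight variance and every fixed bias strength.

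The cause is hysteresis. We shall see that the algorithm starts from an infinitely strong clamp and releases it gradually. A pair of mutually exciting amplifiers may be bistable over an interval of clamp strengths, and the path must then cross that interval three times. If $r$ such intervals are nested, it crosses the innermost one $3^r$ times. Among $k$ random intervals about $\sqrt k$ are nested, as in Ulam's problem on increasing subsequences (Hammersley 1972).

Exponentially long complementary paths are known for constructed instances (Murty 1978; Savani and von Stengel 2006; Fearnley *et al.* 2010), and computing the endpoint of the Lemke–Howson path is PSPACE-complete (Goldberg *et al.* 2013). Hardness survives random perturbation of adversarial games, under complexity assumptions (Chen *et al.* 2009; Boodaghians *et al.* 2020).

For wholly random problems, the closest result we know is that of Megiddo (1986). He showed that a ray from $(1,\dots,1)$ meets exponentially many complementary cones on average. That count includes cones the algorithm never visits, so it gives no lower bound on pivots. Todd's polynomial bound concerns a lexicographic artificial column and allows termination on a ray. Deligkas *et al.* (2016) ran the Miller–Zucker reduction on other random polymatrix games and recorded frequent time-outs on cycles and grids. We know of no earlier superpolynomial lower bound for Lemke's algorithm on instances whose nonzero coefficients are simply independent Gaussians.

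Several ingredients have precedents. Reading Lemke's algorithm as a homotopy is classical (Eaves and Scarf 1976), and following several curves at a common height is the mountain climbing problem (Goodman *et al.* 1989). That nested folds slow continuation methods is, as we recall, known in circuit simulation (cf. Roychowdhury and Melville 1996). Increasing subsequences count the reachable states of the Preisach hysteresis model (Terzi and Mungan 2020; Ferrari *et al.* 2020), and our Lemma 1 is a relative of that fact. We also use the Kac–Rice formula, which Wainrib and Touboul (2013) and Touboul (2026) apply to the equilibria of dense random networks.

## 2 Overview of Paper

Fix $g>0$ and $\kappa>0$. Let $G$ be a graph on $n$ units, with all degrees between $\max(2,\kappa D)$ and $D$. For each edge $\{i,j\}$ let $W_{ij}$ and $W_{ji}$ be $N(0,g^2)$, and let all other entries of $W$ be zero. The bias vector is $\beta b$, where $\beta>0$ and each $b_i$ is $N(0,1)$. All these variables are independent. The weights do not shrink as $D$ grows. Put

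$$\lambda=\frac{\sqrt{nD}}{\max(\beta,D)}.$$

In Section 3 we identify the path of the algorithm and define its number of pivots $N$. In Section 4 we count the passages forced by nested folds.

In Section 5 we prove Proposition 1: for large $\lambda$,

$$N\ge e^{\gamma\lambda}\quad\text{with probability at least } 1-e^{-\gamma\lambda^2},$$

where $\gamma>0$ depends only on $g$ and $\kappa$.

In Section 6 we prove Proposition 2: there is a constant $C$ such that

$$\mathbb E N\le 1+ne^{CD\lambda}\quad\text{whenever }\beta\ge CD^2.$$

Proposition 3 then gives the threshold for bounded degree. Appendices A and B prove three lemmas used along the way.

## 3 Lemke's Algorithm as the Release of a Clamp

After each equation is rescaled, the equilibria of the network of Miller and Zucker (their equation 4.4) are the solutions of

$$V=\phi(WV+\beta b),\qquad \phi(x)=\min(1,\max(0,x)). \tag{3.1}$$

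Every $W$ with zero diagonal arises in this way if the amplifier gains are high enough.

In the corresponding game, player $i$ puts weights $p_i(d),p_i(h)$ on two strategies. The payoff gradient $\bar Rp+\bar c$ favors $d$ over $h$ by a positive multiple of $\sum_jW_{ij}p_j(d)-p_i(d)+\beta b_i$. A common constant has been added to make all entries of $\bar R$ and $\bar c$ negative. With an artificial variable $z_0$ and a column of −1s, the algorithm moves through nonnegative solutions of

$$\begin{aligned}
\bar u_i(\sigma)&=z_0-y_i-(\bar Rp+\bar c)_i(\sigma),\qquad \sigma\in\{d,h\},\\
\bar v_i&=z_0-1+p_i(d)+p_i(h),\qquad p^\top\bar u=y^\top\bar v=0.
\end{aligned}\tag{3.2}$$

It opens with $2n$ pivots at $z_0=1$, which admit the players one at a time, and it stops at $z_0=0$. We let $N$ be the number of pivots after the opening ones.

Suppose $z_0<1$. If $y_i=0$, both $\bar u_i(\sigma)$ are positive, so $p_i=0$ and $\bar v_i<0$, which is impossible. Hence $p_i(d)+p_i(h)=1-z_0$, and player $i$ uses only best replies. Writing $p_i(d)=(1-z_0)V_i$ and $t=(1-z_0)/\beta$, we find that 3.2 is equivalent to

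$$V=\phi(u),\qquad u=b/t+WV,\qquad 0<t\le T:=1/\beta. \tag{3.3}$$

Thus the algorithm follows the equilibria of the same network under the bias $b/t$. We call $t$ the *height*.

A *cell* assigns each $u_i$ to one of $(-\infty,0]$, $[0,1]$, $[1,\infty)$. Let $S$ be the set of units assigned to $[0,1]$ and $\Pi_S$ the coordinate projection on $S$. The determinants $\det(I-W\Pi_S)=\det(I-W_{SS})$ are almost surely nonzero. Within a cell, 3.3 therefore reads

$$u=(I-W\Pi_S)^{-1}b/t+e, \tag{3.4}$$

with $e$ independent of $b$ and $t$. So each cell holds at most one *segment* of solutions, and $t$ is strictly monotone along it.

Since $b$ has a density, almost surely no coordinate of $u$ is constant on a segment, and no solution has two coordinates of $u$ in $\{0,1\}$. The segments thus join in pairs at *corners*. For small $t$ the solution is unique. The branch that starts there can neither return nor close up, so it reaches height $T$. This branch is the Lemke path, and $N$ is its number of segments.

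A *turn* is a corner at which $t$ changes direction. At a corner of unit $i$, the two matrices $I-W\Pi_S$ differ only in column $i$. By Cramer's rule, the corner is a turn exactly when their determinants have opposite signs. The determinant is 1 when $|S|\le1$, so one of the two cells at a turn has $|S|\ge2$. Put $r_i=1+\sum_j|W_{ij}|$. At a turn of height $t$, any two units $i,j$ of this set $S$ satisfy

$$|b_i|\le tr_i,\qquad |b_j|\le tr_j. \tag{3.5}$$

## 4 Nested Folds

A *profile* is a continuous function on a compact interval that consists of finitely many strictly monotone *runs*, and that attains its minimum only at the left end and its maximum only at the right end.

Take profiles $f_1,\dots,f_r$ with the same range, no two of which turn at the same height. The set

$$\Gamma=\{(s_1,\dots,s_r):f_1(s_1)=\dots=f_r(s_r)\}$$

is a compact one-dimensional manifold with two boundary points. We call the arc connecting them the *joint path*.

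A *fold* is a pair of turning points of one profile, at heights $a^-<a^+$. Its interval is $[a^-,a^+]$. A *chain* is a set of folds, at most one from each profile, whose intervals are nested. The empty set is a chain.

**Lemma 1.** *(a) If each profile has exactly two turns and the $r$ folds form a chain, then the joint path is all of $\Gamma$. It passes $3^r$ times through each height inside the innermost interval.*

*(b) In general, the joint path passes at most $\sum_{\mathcal C}2^{|\mathcal C|}$ times through any height at which no profile turns. The sum is over all chains.*

To see (a), add the profiles from the outside in. By induction, the joint path of the first $r-1$ has no turn in the last interval and crosses it $3^{r-1}$ times. The last profile replaces each crossing by a zigzag of three crossings and creates no other points of $\Gamma$. Part (b) is proved in Appendix B.

## 5 A Lower Bound from Nested Switches

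We look for many bistable pairs whose other neighbors do not move. No unit need be permanently clamped, and we know nothing about the earlier course of the path. We therefore argue about all equilibria at one height simultaneously.

Below, $c$ and $C$ are positive constants depending only on $g$ and $\kappa$, and $C_L$ may also depend on $L$. We choose a large integer $L$, then a small $\epsilon>0$ depending on $L$, and put

$$\tau=\frac{\epsilon}{\max(\beta,D)},\qquad k=nD\tau^2=\epsilon^2\lambda^2,\qquad t_\ell=\tau(1+D^{-1/2})^\ell\quad(0\le\ell\le L).$$

We assume that $k$ is large in terms of $L$. Observe that

$$\tau D\le\epsilon,\qquad t_L\le2^L\tau<T,\qquad t_L/\tau-1\le2^L/\sqrt D.$$

The $L$ intervals $[t_{\ell-1},t_\ell]$ are the *windows*. We write $\deg_K i$ for the number of neighbors of $i$ in a set $K$. The next two lemmas are proved in Appendix A.

**Lemma 2.** *Let $r\in\{2,3\}$ and $0<x\le1/(64D)$. Summing over all families $\mathcal F$ of disjoint connected sets of at least $r$ units,*

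$$\sum_{\mathcal F}\prod_{K\in\mathcal F}\prod_{i\in K}(x\deg_K i)\le\exp(CnD^{r-1}x^r).$$

For $V\in[0,1]^n$, put $\eta=WV$ and $u=b/\tau+\eta$. Given a law $\pi$ on $[0,1]$, define a law $Q$ on triples $(V,W,b)$ as follows. The $V_i$ are independent with law $\pi$. Given $V$, the *rows* $(b_i,W_{i\cdot})$ are independent, and row $i$ has its original law conditioned on $\phi(u_i)=V_i$.

**Lemma 3.** *There is a law $\pi$ with $\pi(\{0\}),\pi(\{1\})\ge\frac12-C\tau$ and $\pi((0,1))\le\tau$ such that, for every measurable set $\mathcal B$ of triples,*

$$\mathbb P\big((V,W,b)\in\mathcal B\text{ for some equilibrium }V\text{ at height }\tau\big)\le e^{Ck}\,Q(\mathcal B)^{1/2}.$$

We shall show that the structure we want fails with $Q$-probability at most $e^{-cLk}$. A large $L$ then overcomes the factor $e^{Ck}$.

**The units that can move.** Let $V$ be an equilibrium at height $\tau$. Call a set $K$ *loose* if every $i\in K$ satisfies

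$$|u_i|\le2^L\Big(1+|\eta_i|/\sqrt D+\sum_{j\in K}|W_{ij}|\Big). \tag{5.1}$$

Unions of loose sets are loose. Let $U$ be the largest one. Its connected components are loose as well. Let $X$ be the number of units in components of $U$ of size at least 3.

**Lemma 4.** *Every equilibrium at a height in $[\tau,t_L]$ agrees with $V$ outside $U$. Moreover, $\mathbb E_Qe^X\le e^k$.*

*Proof.* Put $x_i=b_i/t+\eta_i$. Then

$$u_i=(t/\tau)x_i-(t/\tau-1)\eta_i. \tag{5.2}$$

Let $V'=\phi(u')$ be an equilibrium at height $t\in[\tau,t_L]$, and let $K=\{i:V_i'\ne V_i\}$. Then $|u_i'-x_i|\le\sum_{j\in K}|W_{ij}|$.

Take $i\in K$. If $u_i>1$ then $u_i'<1$, and 5.2 gives 5.1. If $u_i<0$ then $u_i'>0$, and 5.2 again gives 5.1. For $u_i\in[0,1]$ there is nothing to prove. So $K$ is loose and lies in $U$.

Now let $K$ be any connected set of at least 3 units, and let $i\in K$. Under the original law, $u_i$ has density at most $\tau$ given $W$. So 5.1 has probability at most $C_L\tau\deg_Ki$, uniformly in $V$. If $V_i\in\{0,1\}$, the event on which row $i$ is conditioned has probability at least $1/4$. The other case, $V_i\in(0,1)$, has probability at most $\tau$.

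The $V_i$ are independent, and so are the rows given $V$. Hence a family of disjoint sets $K$ is loose with probability at most $\prod_K\prod_{i\in K}C_L\tau\deg_Ki$. By Lemma 2,

$$\mathbb E_Qe^X\le\exp(C_LnD^2\tau^3)\le\exp(C_L\epsilon k)\le e^k.\qquad\square$$

**Switches.** Fix a window, and give it the coordinate $\zeta\in[0,1]$ defined by $1/t=(1-\zeta)/t_{\ell-1}+\zeta/t_\ell$. Then $x_i=x_i(0)+\zeta x_i'$, where

$$x_i(0)=\frac{b_i}{t_{\ell-1}}+\eta_i,\qquad x_i'=-\frac{b_i}{t_{\ell-1}(1+\sqrt D)}. \tag{5.3}$$

Let $\{i,j\}$ be an edge with $V_i=V_j=0$, and write $w=W_{ij}$ and $w'=W_{ji}$. We say that $j$ is a *relay* for $i$ in this window if

$$w'\in[2,3],\qquad x_j(0)\in[-\tfrac12,-\tfrac14],\qquad x_j'\in(0,\tfrac18].$$

Put $m=w-1/w'$ and $\xi(\zeta)=x_i(\zeta)+x_j(\zeta)/w'$. We call $(i,j)$ a *switch*, with *driver* $i$, if in addition $w\in[2,3]$ and

$$\xi(\zeta^-)=-m,\quad \xi(\zeta^+)=0\qquad\text{for some }(\zeta^-,\zeta^+)\in(0,\tfrac13)\times(\tfrac23,1). \tag{5.4}$$

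In that case $m\in[3/2,8/3]$, the slope of $\xi$ lies in $(m,3m)$, and $\xi(0)\in(-2m,-m)$. Consequently

$$(x_i(0),x_i')\in[-8,0)\times(0,8]. \tag{5.5}$$

At $\zeta^+$ we have $|x_j|<1$ and $x_i=-x_j/w'\in(0,1)$. So 5.2 shows that $i,j\in U$. We also see that $x_i$ changes sign inside the window. Since $x_i$ is monotone in $t$, a unit can be a driver in at most one window.

Call the switch *isolated* if $\{i,j\}$ is a component of $U$. By Lemma 4, every equilibrium in the window then has an input $v$ to unit $i$ that satisfies

$$v=x_i(\zeta)+w\,\phi\big(x_j(\zeta)+w'\phi(v)\big). \tag{5.6}$$

The right side is strictly increasing and unbounded in $\zeta$, so 5.6 defines $\zeta$ as a piecewise-linear function of $v$. This function increases except where both units are unsaturated. There it decreases, because $ww'>1$.

When both units are unsaturated, their outputs are $V_j'=-\xi/m$ and $V_i'=(V_j'-x_j)/w'$. Since $x_j\in[-\frac12,-\frac18]$ throughout the window, this occurs exactly for $\zeta\in(\zeta^-,\zeta^+)$. An isolated switch therefore gives a profile with a single fold, whose interval is $[\zeta^-,\zeta^+]$.

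Suppose that one window contains $r$ isolated switches with strictly nested intervals. Some piece of the Lemke path stays in that window and joins its bottom to its top. Project this piece on the height and the inputs of the $r$ drivers. The image is a connected subset of the set $\Gamma$ of Section 4 that contains both ends. By Lemma 1(a) it is all of $\Gamma$, so the path visits some height at least $3^r$ times. Hence

$$N\ge3^r. \tag{5.7}$$

**Finding nested switches.** We work under $Q$ and expose the randomness in three stages. We use the following tail bound (Gavinsky *et al.* 2015; it follows from the Hölder inequality of Finner 1992). If $Y$ is a sum of indicator functions of independent variables, and each variable affects at most $\rho$ of the indicators, then

$$\mathbb P(Y\le\tfrac12\mathbb EY)\le\exp(-\mathbb EY/8\rho). \tag{5.8}$$

*First we expose $V$.* Call an edge $\{i,j\}$ *ready* if $V_i=V_j=0$ and each endpoint has at least half of its other neighbors at output 1. For uniform $V\in\{0,1\}^n$ this has probability at least $1/16$, by Harris's inequality. The event involves at most $2D$ units and $\tau D\le\epsilon$, so under $Q$ it has probability at least $1/32$.

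Each $V_l$ affects at most $D^2$ edges. By 5.8 there are at least $cnD$ ready edges, except with probability $e^{-cn/D}\le e^{-ck/\epsilon^2}$. Divide the units into two sets $A$ and $B$ so that at least half of the ready edges run between them.

Let $i$ be an endpoint of a ready edge. Under the original law, $\eta_i$ is a centered Gaussian, independent of $b_i$, with variance between $g^2\kappa D/4$ and $g^2D$. The inverse of 5.3 is

$$b_i=-t_{\ell-1}(1+\sqrt D)x_i',\qquad \eta_i=x_i(0)+(1+\sqrt D)x_i',$$

and its Jacobian is $t_{\ell-1}(1+\sqrt D)\ge\tau\sqrt D$. On the rectangle 5.5 we have $|b_i|\le1$ and $|\eta_i|\le16\sqrt D$. So $(x_i(0),x_i')$ has density at least $c\tau$ there, with $c$ independent of $L$.

On that rectangle $u_i\le x_i(0)<0$, so the conditioning in $Q$ can only raise this density. The weights $W_{ij}$ with $V_j=0$ are independent of $(b_i,\eta_i)$ and keep their original law.

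*Next we expose the rows in $B$.* Fix a window. For each ready edge with $i\in A$ and $j\in B$, the unit $j$ is a relay for $i$ with probability at least $c\tau$. For fixed $i$ these events are independent. Since $\tau D\le\epsilon$, the expected number of units of $A$ that have a relay is at least $c\tau nD$.

Each row affects at most $D$ of these units. By 5.8, in every window at least $c\tau nD$ units of $A$ have a relay, except with probability $Le^{-c\tau n}\le Le^{-ck/\epsilon}$. Choose one relay for each such unit and window.

*Finally we expose the rows in $A$.* Let $i$ have the chosen relay $j$. Given $w\in[2,3]$, the map from $(\zeta^-,\zeta^+)$ to $(x_i(0),x_i')$ defined by 5.4 is injective. Its Jacobian is $m^2/(\zeta^+-\zeta^-)^3\ge1$, and its image lies in the rectangle 5.5. So $(i,j)$ is a switch with $(\zeta^-,\zeta^+)$ in a given part of the square in 5.4 with probability at least $c\tau$ times the area of that part.

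Divide the square of each window into $M^2$ equal boxes, and let each switch *mark* the box containing its $(\zeta^-,\zeta^+)$. The drivers act independently, and each marks at most one box in all. The expected number of marks in any box is at least

$$c\tau nD\cdot\tau/M^2=ck/M^2.$$

Take $M=\lfloor c_1\sqrt k\rfloor$, with $c_1$ a small constant independent of $L$, so that this is at least 10. A given set of $s$ boxes is then unmarked with probability at most $e^{-10s}$. So at least half of the $LM^2$ boxes are marked, except with probability $2^{LM^2}e^{-5LM^2}$.

By Lemma 4, $X<LM^2/4$ except with probability $e^{k-LM^2/4}$. The driver of a switch that is not isolated is counted by $X$. Hence at least $LM^2/4$ boxes are marked by isolated switches, and some window has at least $M^2/4$ of them.

The square of that window has $2M-1$ diagonals along which $\zeta^-$ increases and $\zeta^+$ decreases. One of them holds at least $M/8$ of these boxes. The corresponding switches have strictly nested intervals.

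For $L$ large and $\epsilon\le1/L$, the exceptional probabilities sum to at most $e^{-cLk}$. An equilibrium at height $\tau$ always exists. By Lemma 3 and 5.7, therefore, $N\ge3^{M/8}$ except with probability $e^{Ck-cLk/2}$. We fix $L$ so that this is at most $e^{-k}$, and then fix $\epsilon$. Since $k=\epsilon^2\lambda^2$, we have proved

**Proposition 1.** *For all $g,\kappa>0$ there is $\gamma>0$ with the following property. Let $G$ have all degrees between $\max(2,\kappa D)$ and $D$, let $\beta>0$, and suppose that $\lambda=\sqrt{nD}/\max(\beta,D)\ge1/\gamma$. Then the random network of Section 2 satisfies*

$$\mathbb P\big(N\ge e^{\gamma\lambda}\big)\ge1-e^{-\gamma\lambda^2}.$$

In particular, for $\beta\le D$ the algorithm takes $e^{\Omega(\sqrt{n/D})}$ pivots with high probability when $D=o(n)$. This is superpolynomial when $D=o(n/\log^2n)$.

## 6 Complexity under a Strong Clamp

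We now show that for bounded degree and a strong clamp, the exponent of Proposition 1 has the right order. In this section we need only that the degrees are at most $D$, and $C$ depends only on $g$.

If $|b_i|>Tr_i$, unit $i$ is saturated at every height up to $T$, with an output determined by the sign of $b_i$. Call the connected components of the remaining units *modules*.

Each module is a network of its own with constant additional inputs. It has its own path from height 0 to height $T$, along which the height is a profile. By Section 3, no two modules have a corner at the same height. The Lemke path is the joint path of the modules.

A corner of the Lemke path consists of a corner of one module $K$ and a point at the same height on the joint path of the other modules. A module has at most $3^{|K|}$ corners. So by Lemma 1(b),

$$N\le1+\sum_{\text{modules }K}3^{|K|}\sum_{\mathcal C\text{ avoiding }K}2^{|\mathcal C|}. \tag{6.1}$$

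Only modules with at least two units have turns. In a module of size $s$, label a turn by an adjacent cell with $|S|\ge2$, by the unit that is at a kink, and by that unit's input, 0 or 1. There are at most $6^s$ labels, and so at most $36^s$ labeled folds.

Fix disjoint, pairwise nonadjacent connected sets $K_0,K_1,\dots,K_l$, with a labeled fold for each of $K_1,\dots,K_l$. We bound the probability that all these sets are modules and that the folds occur and form a chain. Condition on $W$ and on all biases outside the sets.

For $K$ to be a module, $b_K$ must lie in the box $\prod_{i\in K}[-Tr_i,Tr_i]$. On this box, Gaussian measure is at most

$$p_K=\prod_{i\in K}Tr_i$$

times the uniform probability law. At the cost of the factors $p_K$, we may therefore take the $b_K$ to be independent and uniform in their boxes.

Consider one of the sets carrying a fold, and let $s$ be its size. Write $b_K=\rho\omega$, with $\omega$ on the boundary of the box. Then $\rho\in[0,1]$ is independent of $\omega$ and has density $s\rho^{s-1}\le s$.

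By 3.4, the heights $a^\pm$ of the labeled fold are linear functions of $b_K$. Thus $\theta=a^-/a^+$ depends only on $\omega$. Given $\omega$, the height $a^-=\rho\,a^-(\omega)$ has density at most $s/a^-(\omega)$.

Choose two units $i,j$ from the set $S$ in the label of the lower turn. By 3.5, the fold can occur only if

$$0<a^-(\omega)<a^+(\omega),\qquad a^-(\omega)\ge\max(|\omega_i|/r_i,\ |\omega_j|/r_j).$$

Put $\psi=sT/a^-(\omega)$ when these conditions hold, and $\psi=0$ otherwise. Since $\rho\le1$,

$$\psi\le\frac{s}{\max\big(|b_i|/(Tr_i),\ |b_j|/(Tr_j)\big)}.$$

The denominator is the larger of two independent uniform variables on $[0,1]$. Hence $\mathbb E\psi\le2s$.

Now condition on all the directions $\omega$, and number the folds so that $\theta_1\le\dots\le\theta_l$. In a chain, this is the order from the outside in. Put $\theta_0=0$.

The first fold requires $a_1^-\le\theta_1T$. For $q\ge2$, nesting confines $a_q^-$ to $[\theta_{q-1}a_{q-1}^+,\ \theta_qa_{q-1}^+]$, an interval of length at most $(\theta_q-\theta_{q-1})T$. Exposing the radii in order, we find that the chain has conditional probability at most

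$$\prod_{q=1}^l\psi_q\,(\theta_q-\theta_{q-1})\le l^{-l}\prod_{q=1}^l\psi_q, \tag{6.2}$$

because the differences sum to at most 1.

We average over the directions and then over the independent rows of $W$. Here $\mathbb Ep_K\le p^{|K|}$, where $p=(1+gD)/\beta$. There are at most $n(4D)^{s-1}$ connected sets of size $s$ (see Appendix A). So 6.1 and 6.2 give

$$\mathbb EN\le1+\Lambda_0\sum_{l\ge0}\frac{(2\Lambda)^l}{l!\,l^l}\le1+\Lambda_0\,e^{2\sqrt{2\Lambda}},$$

where

$$\Lambda_0=\sum_{s\ge1}n(4D)^{s-1}(3p)^s,\qquad \Lambda=\sum_{s\ge2}n(4D)^{s-1}\,2s\,(36p)^s.$$

If $\beta\ge CD^2$, then $\Lambda_0\le n$ and $\Lambda\le CnD^3/\beta^2$. This proves

**Proposition 2.** *For each $g>0$ there is $C$ such that, if $G$ has maximum degree at most $D$ and $\beta\ge CD^2$, then*

$$\mathbb EN\le1+n\exp\big(C\sqrt n\,D^{3/2}/\beta\big).$$

Taking $\kappa=2/D$ in Proposition 1, and applying Markov's inequality to Proposition 2, we obtain

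**Proposition 3.** *Fix $g$ and $D$, and take any sequence of graphs with $n\to\infty$ and all degrees between 2 and $D$.*

*(a) For each sufficiently large fixed $\beta$, we have $N=\exp\big(\Theta(\sqrt n/\beta)\big)$ with probability tending to 1.*

*(b) For $\beta=\beta(n)$, the expectation $\mathbb EN$ is bounded by a polynomial in $n$ if and only if $\beta=\Omega(\sqrt n/\log n)$.*

In case (a) the delay is due entirely to the algorithm. Trying all the cells of each module separately finds an equilibrium in $O(n)$ expected arithmetic operations, by the same sum over connected sets. Lemke's algorithm is slow because it ties all the modules to a single artificial variable.

These results have limits. They concern the column of −1s, and they say nothing about Todd's lexicographic column. The constant $\gamma$ is small, so they do not conflict with good performance on small networks. We have no matching upper bound for weak clamps or for growing degree. For the complete graph $\lambda$ is bounded, and the question remains open.

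## 7 Appendix A: Counting Connected Sets and Equilibria

*Proof of Lemma 2.* A subtree of $G$ with $s$ vertices is determined by a depth-first traversal. This consists of a starting vertex, a pattern of $2(s-1)$ forward and backward steps, and a choice of neighbor at each forward step. So there are at most $n(4D)^{s-1}$ subtrees, and at most that many connected sets of size $s$.

For connected $K$ of size $s$, the product $\prod_{i\in K}\deg_Ki$ counts the maps $f:K\to K$ that send each unit to a neighbor. Each component of the directed graph of $f$ contains exactly one cycle. Deleting one arc from each cycle leaves a rooted forest, which we extend to a spanning tree of $K$.

We recover $(K,f)$ from this tree, the subset of its edges that form the forest, the root of each forest component, and the image of each root within its own component. The product of the component sizes is at most $2^s$, so each of the last three items has at most $2^s$ possibilities. Hence

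$$\sum_{K\text{ connected},\ |K|=s}\ \prod_{i\in K}\deg_Ki\le32^s\,nD^{s-1}.$$

Multiply by $x^s$ and sum over $s\ge r$ to get at most $CnD^{r-1}x^r$. The sum over families is at most the exponential of this sum over single sets. $\square$

*Proof of Lemma 3.* For fixed $V$, under the original law, the $u_i$ are independent centered Gaussians with variances between $\tau^{-2}$ and $\tau^{-2}+g^2D$. Put $\tau_0=\tau/\sqrt{2\pi}$. Since $\tau D\le1$, the density of $u_i$ on $[0,1]$ lies between $\tau_0(1-C\tau)$ and $\tau_0$.

So the law $q_i(\cdot\mid V)$ of $\phi(u_i)$ is dominated by a measure that does not depend on $V$. This measure has mass $1/2$ at 0, density $\tau_0$ on $(0,1)$, and mass $1/2-\tau_0+C\tau^2$ at 1. Its total mass is $1+C\tau^2$. Let $\pi$ be its normalization.

For fixed $W$, the equilibria at height $\tau$ are the preimages of $b$ under the map $u\mapsto\tau(u-W\phi(u))$. This map is affine on each cell, with Jacobian $\tau^n\Delta$, where $\Delta=|\det(I-W_{SS})|$.

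Change variables from $b$ to $u$ in each cell, average over $W$, and integrate out the saturated coordinates of $u$. This gives the Kac–Rice identity

$$\mathbb E\,\#\{\text{equilibria }V:(V,W,b)\in\mathcal B\}=\int_{[0,1]^n}\mathbb E_Q[\Delta\mathbf 1_{\mathcal B}\mid V]\ \prod_iq_i(dV_i\mid V).$$

By domination and the Cauchy–Schwarz inequality, the right side is at most

$$(1+C\tau^2)^n\,(\mathbb E_Q\Delta^2)^{1/2}\,Q(\mathcal B)^{1/2}.$$

The first factor is at most $e^{Ck}$.

By Hadamard's inequality, $\Delta^2\le\prod_{i\in S}\big(1+\sum_{j\in S}W_{ij}^2\big)$. For $i\in S$, conditioning on $u_i=V_i$ leaves each nonzero $W_{ij}$ with variance at most $g^2$ and mean at most $g^2\tau^2$ in absolute value. The rows are independent given $V$, so

$$\mathbb E_Q\Delta^2\le\mathbb E_Q\prod_{i\in S}(1+C\deg_Si).$$

Only components of $S$ with at least two units contribute to this product. The units belong to $S$ independently, each with probability at most $\tau$. Lemma 2, with $r=2$ and $x=C\tau$, therefore bounds the expectation by $e^{Ck}$. $\square$

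## 8 Appendix B: The Length of a Joint Path

We prove Lemma 1(b). Let $t$ be the given height. A slight change in the turning heights alters neither the number of passages through $t$ nor the chains whose intervals all contain $t$. So we may assume that all turning heights are distinct.

For a closed interval $J$, possibly a single point, let $\Phi(J)$ be the number of runs of the joint path whose ranges contain $J$. Let $\Sigma(J)$ be the sum of $2^{|\mathcal C|}$ over the chains whose intervals all contain $J$. We prove two claims by induction on the total number of turns:

1. $\Phi(J)\le\Sigma(J)$ for every $J$.
2. No run of the joint path is shorter, in range, than the shortest run of the profiles.

Both are clear if there are no turns. Otherwise take a shortest run among all the profiles. Say it belongs to $f_1$ and has range $I$. It is not a first or last run, because the extreme heights occur only at the ends. Both neighboring runs are longer.

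Hence $f_1$ arises from a profile $\tilde f_1$ with two fewer turns, by replacing one monotone passage $Z$ through $I$ with a zigzag of three passages. No run of $\tilde f_1$ is shorter than $I$.

Let $F$ be the height along the joint path of $f_2,\dots,f_r$, taken to be monotone if $r=1$. The joint path of all the profiles is the joint path of $f_1$ and $F$. By induction, $F$ has no run shorter than $I$, and it does not turn at the endpoints of $I$. So on each visit to $I$, either $F$ passes straight through, or it turns once and leaves by the side at which it entered.

Follow the joint path of $\tilde f_1$ and $F$ through a visit to $Z$, and restore the zigzag. A visit of the second kind keeps the same heights. A visit of the first kind acquires a zigzag with range $I$.

The path is a simple arc, so it pairs $Z$ with each passage of $F$ through $I$ at most once. By induction there are thus at most $\Sigma_F(I)$ new zigzags, where $\Sigma_F$ is the chain sum for $f_2,\dots,f_r$.

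Each new zigzag splits one run into three runs whose ranges contain $I$. This proves claim 2. It raises $\Phi(J)$ by 2 if $J\subseteq I$, and does not raise it otherwise. Writing $\tilde\Sigma$ for the chain sum of $\tilde f_1,f_2,\dots,f_r$, we obtain

$$\Phi(J)\le\tilde\Sigma(J)+2\cdot\mathbf 1_{J\subseteq I}\,\Sigma_F(I)\le\Sigma(J).$$

The last inequality holds because the second term counts chains whose innermost member is the removed fold, and none of these is counted by $\tilde\Sigma$. Taking $J=\{t\}$ completes the proof. $\square$

## References

Boodaghians, S., Brakensiek, J., Hopkins, S. B., and Rubinstein, A. 2020. Smoothed complexity of 2-player Nash equilibria. *Proc. 61st IEEE Symposium on Foundations of Computer Science*.

Chen, X., Deng, X., and Teng, S.-H. 2009. Settling the complexity of computing two-player Nash equilibria. *J. ACM* **56**(3).

Deligkas, A., Fearnley, J., Igwe, T. P., and Savani, R. 2016. An empirical study on computing equilibria in polymatrix games. arXiv:1602.06865.

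Eaves, B. C., and Scarf, H. 1976. The solution of systems of piecewise linear equations. *Math. Oper. Res.* **1**, 1–27.

Fearnley, J., Jurdziński, M., and Savani, R. 2010. Linear complementarity algorithms for infinite games. *Proc. SOFSEM 2010*; arXiv:0909.5653.

Ferrari, P. L., Mungan, M., and Terzi, M. M. 2020. The Preisach graph and longest increasing subsequences. arXiv:2004.03138.

Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20**, 1893–1901.

Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. 2015. A tail bound for read-$k$ families of functions. *Random Struct. Algorithms* **47**, 99–108.

Goldberg, P. W., Papadimitriou, C. H., and Savani, R. 2013. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Trans. Econ. Comput.* **1**(2).

Goodman, J. E., Pach, J., and Yap, C. K. 1989. Mountain climbing, ladder moving, and the ring-width of a polygon. *Am. Math. Monthly* **96**, 494–510.

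Hammersley, J. M. 1972. A few seedlings of research. *Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 345–394.

Lemke, C. E. 1965. Bimatrix equilibrium points and mathematical programming. *Management Sci.* **11**, 681–689.

Megiddo, N. 1986. On the expected number of linear complementarity cones intersected by random and semi-random rays. *Math. Programming* **35**, 225–235.

Miller, D. A., and Zucker, S. W. 1992. Efficient simplex-like methods for equilibria of nonsymmetric analog networks. *Neural Comp.* **4**, 167–190.

Murty, K. G. 1978. Computational complexity of complementary pivot methods. *Math. Programming Study* **7**, 61–73.

Roychowdhury, J. S., and Melville, R. C. 1996. Homotopy techniques for obtaining a DC solution of large-scale MOS circuits. *Proc. 33rd Design Automation Conference*.

Savani, R., and von Stengel, B. 2006. Hard-to-solve bimatrix games. *Econometrica* **74**, 397–429.

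Terzi, M. M., and Mungan, M. 2020. State transition graph of the Preisach model and the role of return point memory. arXiv:2001.08486.

Todd, M. J. 1986. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Math. Programming* **35**, 173–192.

Touboul, J. 2026. On the number of equilibria of random recurrent neural networks. arXiv:2612.43803.

Wainrib, G., and Touboul, J. 2013. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.* **110**, 118101.
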